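# Second-order quantum Fisher kernels and out-of-time-order correlators can be BQP-hard for every choice of single-qubit gates

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum Fisher kernel was proposed as a remedy for vanishing similarity, in the hope that its echo structure $U^\dagger BU$ would also lead to a quantum advantage. Random single-qubit gates stand in the way: they make local expectation values, and the average of a single echo, classically estimable. We prove that a second echo can overcome them.

We consider one-dimensional circuits acting on $|0^n\rangle$, in which every layer of fixed constant-size blocks is followed by trainable single-qubit gates on all qubits. For any quantum computation and any fixed order $K\ge2$, we choose the blocks so that the out-of-time-order correlator $\langle(U^\dagger Z_1UZ^{\otimes n})^{2K}\rangle$ reproduces its output to any prescribed constant accuracy. This holds simultaneously for all values of the single-qubit gates. Hence, for worst-case blocks and Haar-random single-qubit gates, the correlator is BQP-hard on average and its mean is BQP-complete.

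When the trainable gates are $Z$ rotations, suitable blocks make the original Fisher kernel reproduce any efficiently preparable overlap kernel, up to a known affine map. For arbitrary single-qubit gates, a second-order Fisher kernel does so approximately, with blocks of logarithmic size. The hardness theorem does not cover two-qubit blocks or a local measurement operator.

## Introduction

A useful quantum kernel must vary enough to be measured, and it must be hard to compute classically. The fidelity-based kernel $k_Q(x,x')=|\langle0|U^\dagger(x,\theta)U(x',\theta)|0\rangle|^2$ often fails the first requirement [1,2]. Suzuki, Kawaguchi and Yamamoto [1] called this the vanishing similarity issue and proposed the quantum Fisher kernel (QFK). In their normalization, for a circuit with $p$ parameters,

$$
\bar k_{QF}=\frac1p\sum_{i=1}^pk_i,\qquad k_i(x,x')=\mathrm{Re}\,\langle0|\tilde B_{x,i}\tilde B_{x',i}|0\rangle,\qquad \tilde B_{x,i}=U_{1:i}^\dagger B_iU_{1:i}. \tag{1}
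$$

Here $B_i$ is the Pauli generator of the $i$-th parameter and $U_{1:i}$ is the circuit up to that gate. They proved that shallow terms of an alternating layered ansatz (ALA) keep a variance that does not decay with the number of qubits. They closed by suggesting that the resemblance of Eq. (1) to an out-of-time-order correlator (OTOC) might lead to a quantum advantage.

Later work has made the second requirement look difficult. The structures that prevent concentration often permit classical simulation [3]. In particular, suppose that a circuit is *locally scrambling*, in the sense that an independent Haar-random gate acts on every qubit after every layer. Its local expectation values can then be estimated classically in polynomial time, for any constant error and failure probability, whatever the bounded-size entangling gates are [4]. The known hard kernels [5,6] avoid this conclusion by prescribing every gate.

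The same question has become central for OTOCs, since the second-order OTOC of random circuits was proposed as a source of quantum advantage [7,8]. OTOCs are BQP-complete when every gate is prescribed [9], and random-circuit OTOCs can have inverse-polynomial fluctuations [10]. The first-order OTOC of one-dimensional Haar brickwork circuits has a provably efficient classical algorithm [11], and Ref. [12] develops an algorithm for the first two orders in that geometry.

For locally scrambling circuits, the first-order mean is given by a classical Markov chain [13,14], whereas higher orders meet a sign problem [7,14]. To our knowledge, it has not been shown that this sign problem reflects real hardness. We also know of no average-case hardness theorem for an OTOC in a locally scrambling ensemble.

In this work we prove such a theorem for the ALA

$$
U(x,\theta)=R_LV_L(x)\cdots R_2V_2(x)\,R_1V_1(x) \tag{2}
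$$

on a chain of $n$ qubits. Each $V_d$ is a layer of $m$-qubit blocks, shifted by $m/2$ from one layer to the next. We call $(V_1,\dots,V_L)$ the *skeleton*. It may depend on the data but never on $\theta$. Each $R_d$ applies a separately parameterized gate to every qubit. In the *axial model* these gates are $Z$ rotations. In the *general model* they are $Z$–$Y$–$Z$ Euler products, so they range over all of $SU(2)$.

We show that in the general model, one skeleton can make an OTOC of any fixed order $K\ge2$ perform a prescribed quantum computation at every $\theta$. We then show that Fisher kernels can reproduce arbitrary efficiently preparable overlap kernels at every $\theta$. One echo suffices in the axial model, and two suffice in the general model.

The construction borrows several tools: noiseless subsystems and communication without a shared reference frame [15], operator growth under perfect tensors [16], deterministic entanglement conversion [17], and the threshold theorem [18,19]. The new step is a fixed gate that recognizes which traversal of an echo is under way, although all of its inputs and outputs are arbitrarily rotated.

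## Results

### Motivating example

Consider a qubit that leaves a gate $w$, undergoes an unknown rotation $Q$, and enters a later gate $v$. If $Q$ is Haar random and is used once, no information passes on average. In an echo, however, the same segment is crossed again with $Q^\dagger$.

Suppose first that $Q$ is a $Z$ rotation. Let $w$ send half of a Bell pair, let $v$ copy it with a CNOT, and let the qubit return. The CNOT commutes with $Q$, so the phase cancels. After $w$ clears the returned qubit, the two gates share an exact Bell pair.

For general $Q$ this fails, but three crossings suffice (Lemma 3 of the Supplementary Information, SI). The main difficulty is that the three crossings require different operations, while an OTOC uses only one circuit and its inverse.

### Second-order quantum Fisher kernel

Let $\tilde B_x=U^\dagger Z_1U$ be the operator in Eq. (1) for the last parameter on qubit 1, and let $M=Z^{\otimes n}$. The corresponding QFK term uses the feature state $\tilde B_x|0\rangle$. We define the second-order QFK by repeating the echo:

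$$
|\phi_x\rangle=\tilde B_xM\tilde B_x|0\rangle,\qquad k^{(2)}(x,x')=\mathrm{Re}\,\langle\phi_x|\phi_{x'}\rangle . \tag{3}
$$

This kernel is positive semidefinite and can be estimated by a Hadamard test.

Following Refs. [7,8], the OTOC of order $K$ is

$$
C^{(K)}=\langle0|(\tilde BM)^{2K}|0\rangle . \tag{4}
$$

Since $M|0\rangle=|0\rangle$, it equals the expectation of $M$ in the state $(\tilde BM)^K|0\rangle$.

The first two orders are kernel entries. If two data points differ only by $V_1(x')=V_1(x)M$, then $\tilde B_{x'}=M\tilde B_xM$. The QFK term for this pair is $C^{(1)}$, and $k^{(2)}(x,x')=C^{(2)}$.

### Classical estimation of the averaged first-order kernel

We first record the limitation of a single echo. For $C^{(1)}$ it is known [13,14], and importance sampling extends it to any two data points. The proof is in SI Sec. II.

**Proposition 1.** *Consider the general model with independent Haar-random single-qubit gates. For any skeleton, any $x,x'$ and any $i$, the mean of $k_i(x,x')$ over $\theta$ can be estimated classically to within $\epsilon$, with probability at least $2/3$, in $\mathrm{poly}(n,L,2^m)/\epsilon^2$ arithmetic operations. The same holds for the mean of $C^{(1)}$.*

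### Main results

Let $\mathcal C$ be a circuit over a fixed standard universal gate set, with input $|0\cdots0\rangle$ and one output qubit. Write $z(\mathcal C)$ for the expectation of $Z$ on that qubit. The following theorem is proved in SI Sec. III.

**Theorem 1.** *Fix $K\ge2$ and $\epsilon>0$. There are a constant $m$ and a finite set of $m$-qubit blocks, with algebraic entries, for which the following holds. Every circuit $\mathcal C$ can be converted in classical polynomial time into a skeleton built from this set such that, in the general model,*

$$
\big|C^{(K)}-z(\mathcal C)\big|\le\epsilon\qquad\text{for every }\theta. \tag{5}
$$

The skeleton is chosen before $\theta$, so it cannot absorb the single-qubit gates. Since Eq. (5) holds at every $\theta$, it holds under every distribution of those gates.

**Corollary 1.** *Fix $K\ge2$ and take the block set of Theorem 1 for $\epsilon=1/10$. Draw the single-qubit gates from the Haar measure, or from any other efficiently samplable distribution.*

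*(1) Given a skeleton, estimating the mean of $C^{(K)}$ to within $1/2$ is BQP-complete.*

*(2) Suppose that a classical polynomial-time algorithm, given any skeleton and a random $\theta$, estimates $C^{(K)}$ to within $1/2$ with probability at least $2/3$. Then $\mathrm{BQP}=\mathrm{BPP}$.*

*Both statements also hold for the kernel entries $k^{(2)}(x,x')$ with $V_1(x')=V_1(x)M$.*

*Proof.* Amplify a BQP computation until $|z(\mathcal C)|\ge0.9$. Then $|C^{(K)}|\ge0.8$ at every $\theta$, and its sign is the answer. Either estimate determines that sign. Conversely, a quantum computer estimates the mean by sampling $\theta$, preparing $(\tilde BM)^K|0\rangle$ and measuring $M$. The stated kernel entries equal $C^{(2)}$. ∎

Proposition 1 and Corollary 1 classify the Haar mean at every fixed order, for sufficiently large constant blocks. It is classically estimable at order one and BQP-complete at every higher order. In particular, the sign problem has no general solution for this class of circuits, and the simulation theorem of Ref. [4] cannot extend to these correlators, unless $\mathrm{BQP}=\mathrm{BPP}$.

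Some nonlocality of $M$ is needed for a theorem of this form. Suppose that $M$ is replaced by a Pauli operator of weight $O(\log n)$. The blocks of $V_1$ that do not meet $M$, together with their gates in $R_1$, commute with $M$. They therefore enter Eq. (4) only through the initial state, which the Haar average makes maximally mixed on those qubits. The mean can then be estimated with $O(\log n)$ clean qubits, and hence with one [20]. So Eq. (5) for such an $M$ would place BQP within the one-clean-qubit model.

### Expressivity of the Fisher kernels

Ref. [1] compared the expressivity of the QFK with that of the fidelity-based kernel numerically. The next theorem, proved in SI Sec. IV, gives a rigorous comparison when the skeleton may be chosen.

**Theorem 2.** *Let $|\psi(x)\rangle$ be prepared from $|0\cdots0\rangle$ by $T$ one- and two-qubit gates, which may depend on $x$ but have a fixed layout. Put $k_\psi(x,x')=\mathrm{Re}\langle\psi(x)|\psi(x')\rangle$, and let $0<\epsilon<1/2$. In each case below there is an efficiently constructible skeleton with $n,L=\mathrm{poly}(T/\epsilon)$ for which the statement holds for all $x,x'$ and all $\theta$.*

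*(1) In the axial model with $m=18$,*

$$
\bar k_{QF}(x,x')=1-\gamma+\gamma\,k_\psi(x,x'),
$$

*where $\gamma\in[1-\epsilon,1]$ is a known constant.*

*(2) In the general model with $m=O(\log(T/\epsilon))$,*

$$
|k^{(2)}(x,x')-k_\psi(x,x')|\le\epsilon .
$$

*On the same circuit, $k_Q(x,x')\ge1-\epsilon$ and $k_i(x,x')\ge1-\epsilon$ for every $i$.*

Using $\psi\otimes\bar\psi$ in place of $\psi$ gives every efficiently preparable fidelity-based kernel.

For an example that is both hard and non-vanishing, let $\mathcal C_x$ decide a BQP-complete problem with small error, and take $|\psi(x)\rangle=\mathcal C_x^\dagger Z\mathcal C_x|0\rangle$. Then $k_\psi$ is close to the product of the two $\pm1$ answers, so its variance is close to one whenever the answers are balanced. In case (1), the original QFK inherits both properties at every parameter value. In case (2), the second-order QFK inherits them, while the fidelity-based kernel and the first-order QFK have variance at most $\epsilon^2$.

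## Conclusion

Echo structure can give a kernel both a large variance and the full power of quantum computation, without any tuning of the trainable gates. Under Haar-random single-qubit gates, the averaged OTOC passes from classical to BQP-complete exactly at the second order.

The skeletons are designed, and the constant $m$ in Theorem 1 is large. Their blocks are not the independent 2-designs assumed in Ref. [1]. Our theorems also do not settle the experimental setting of Refs. [7,8], which has two-qubit gates and a local $M$, and where hardness is expected to come from fluctuations around the mean. Whether some fixed order is hard on average with two-qubit blocks remains open.

---

# Supplementary Information

## I. Preliminaries

### A. The circuits used

Any two adjacent qubits share a block in one of the two alternating layers. Thus $O(n)$ layers of permutations inside blocks realize any permutation of the qubits. We may therefore specify a skeleton by its first layer and a *list* of gates, each acting on at most $m$ arbitrary qubits. The resulting depth is polynomial.

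A *line* is a qubit followed through the permutations. Between two gates of the list, a line undergoes a product of trainable gates, which we call a *rotation*. This is an element of $SU(2)$, and it is a $Z$ rotation in the axial model. A line is *idle* if it meets no gate of the list.

To simulate a circuit $\mathcal C$, we place one gate, called a *node*, in the list for each gate of $\mathcal C$. The nodes are listed in reverse order, so that $U^\dagger$ meets them in the order of $\mathcal C$. A *wire* $v\to w$ is a qubit of $\mathcal C$ passing from gate $v$ to the next gate $w$ that acts on it.

We write $|\Psi\rangle$ for the singlet. For $Q\in SU(2)$,

$$
(Q\otimes Q)|\Psi\rangle=|\Psi\rangle,\qquad (Q\otimes I)|\Psi\rangle=(I\otimes Q^\dagger)|\Psi\rangle. \tag{S1}
$$

### B. Three lemmas

The first lemma makes a single-qubit operator disturb many places with certainty.

**Lemma 1.** *Given disjoint pairs of lines, called leaves, there is a list of four-qubit gates on them with the following property. For all rotations, evolving $Z$ on a line of the first leaf backward through the list gives an operator $\hat B$, supported on the leaves, whose Pauli strings are all non-identity on every leaf. Consequently,*

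$$
\Pi\hat B\Pi=0 \tag{S2}
$$

*whenever $\Pi$ projects onto a maximally entangled state of one leaf and two lines outside the leaves.*

*Proof.* Label the basis of a leaf by $\mathbb F_4=\{0,1,\zeta,\zeta^2\}$. Up to phases its Pauli operators are $X(\alpha)Z(\beta)$, where $X(\alpha)|a\rangle=|a+\alpha\rangle$ and $Z(\beta)|a\rangle=(-1)^{\mathrm{tr}(\beta a)}|a\rangle$. The unitary $\Gamma|a,b\rangle=|a+b,a+\zeta b\rangle$ satisfies

$$
\Gamma^\dagger\big(X(\alpha)Z(\beta)\otimes I\big)\Gamma=X(\zeta^2\alpha)Z(\beta)\otimes X(\zeta\alpha)Z(\beta).
$$

Both factors are non-identity unless $\alpha=\beta=0$.

Going backward in time, apply $\Gamma$ to leaves $(1,2)$, then to $(2,3)$, and so on. Rotations preserve the support of each Pauli string, so the first claim follows by induction. Eq. (S2) holds because a non-identity Pauli operator on one half of a maximally entangled state has expectation zero. ∎

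The second lemma lets one fixed reflection act differently after successive echoes. A *timer* consists of $K$ groups of four lines, numbered $0,\dots,K-1$. Each group starts in a maximally entangled state $|\Phi\rangle$ between its first two and last two lines. The first two lines of group $0$ form a leaf, and all other lines of the timer are idle. Let $\Pi_0$ project group $0$ onto $|\Phi\rangle$.

**Lemma 2.** *Let $O_1,\dots,O_K$ be Hermitian unitaries on a register $Y$. There is a Hermitian unitary $M_Y$ on $Y$ and a timer that acts as the identity when the timer is in its initial state, and has the following property.*

*Let $\mathcal B$ be a unitary that acts trivially on idle lines and satisfies $\Pi_0\mathcal B\Pi_0=0$, and apply $\mathcal B$ and $M_Y$ alternately. After the $j$-th application of $\mathcal B$, the operator $M_Y$ acts as $O_j\otimes\mathrm{SWAP}_{0,j}$ if $j<K$, and as $O_K$ if $j=K$.*

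*Proof.* Call a group intact if it is in $|\Phi\rangle$, and broken if it is in the orthogonal complement. Let $\mathcal H_j$, for $1\le j\le K$, be the subspace where exactly the groups $0,\dots,j-1$ are broken. Let $\mathcal H_j'$, for $0\le j<K$, be the subspace where exactly the groups $1,\dots,j$ are broken. These subspaces are mutually orthogonal, and $\mathrm{SWAP}_{0,j}$ exchanges $\mathcal H_j$ with $\mathcal H_j'$.

Define $M_Y$ as $O_j\otimes\mathrm{SWAP}_{0,j}$ on $\mathcal H_j\oplus\mathcal H_j'$ for $1\le j<K$, as $O_K$ on $\mathcal H_K$, and as the identity elsewhere. The timer starts in $\mathcal H_0'$, and $\mathcal B$ maps $\mathcal H_{j-1}'$ into $\mathcal H_j$. ∎

The third lemma transmits a qubit through unknown rotations.

**Lemma 3.** *There is an absolute constant $\ell$ with the following property. For each $e=1,\dots,\ell$, suppose that a sender and a receiver share two singlets, and that the sender may send one further qubit. The receiver's three qubits with index $e$ all undergo the same unknown $Q_e\in SU(2)$.*

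*Then fixed unitaries of the two parties, using a bounded number of clean ancillas, transmit one qubit exactly. The remaining registers end in a state that does not depend on the transmitted qubit.*

*Proof.* One index can carry a classical bit. The sender applies $I$ or $Z$ to her half of one singlet and sends it. The receiver tests for singlet versus triplet, and this test is invariant under $Q_e\otimes Q_e$.

One index can instead create pure entanglement. Decompose the receiver's three qubits as

$$
(\mathbb C^2)^{\otimes3}=(\mathbb C^2_{\rm spin}\otimes\mathbb C^2_{\rm mult})\oplus\mathbb C^4 ,
$$

where $Q_e^{\otimes3}$ acts trivially on the multiplicity factor [15]. Choose its basis so that the first two qubits are in the singlet for $|0\rangle$ and in the triplet space for $|1\rangle$. With two qubits $A_1,A_2$ of the sender, define

$$
|\Omega\rangle=|\Psi\rangle_{{\rm spin},A_1}\otimes\Big(\tfrac12|00\rangle+\tfrac{\sqrt3}2|11\rangle\Big)_{{\rm mult},A_2}.
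$$

The marginal of $|\Omega\rangle$ on the receiver's first two qubits is rotation invariant and has singlet weight $1/4$. It therefore equals $I/4$, which is also the marginal of the two shared singlets. By uniqueness of purifications, the sender can produce $|\Omega\rangle$ by an isometry from her two qubits to $A_1$, $A_2$ and the qubit she sends. The rotation affects only the first factor of $|\Omega\rangle$.

Three indices thus give a known pure state whose largest squared Schmidt coefficient is $27/64<1/2$. A pure state whose largest squared Schmidt coefficient is at most $1/2$ can be converted into a Bell pair with certainty, by a finite-outcome measurement of the sender, a classical message and a unitary of the receiver [17]. Teleportation then transmits the qubit. Only a bounded number of classical bits is needed.

Finally, perform all measurements coherently. The result is a dilation of the identity channel, so its other registers decouple from the input. ∎

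All of these operations can be chosen with algebraic entries.

## II. Proof of Proposition 1

Let parameter $i$ lie in layer $d$, and sample the single-qubit gate that contains it. Then $\tilde B_{x,i}$ is a known single-qubit reflection evolved backward through $V_d(x),R_{d-1},\dots,R_1,V_1(x)$. If $d=1$, the term can be computed directly.

Otherwise, for Pauli strings $P,P'$ and a Haar layer $R$,

$$
\mathbb E\,[R^\dagger PR\otimes R^\dagger P'R]=\delta_{P,P'}\,3^{-|P|}\sum_{\mathrm{supp}P''=\mathrm{supp}P}P''\otimes P'' .
$$

Applying this identity at every layer gives

$$
\mathbb E\,k_i(x,x')=\sum_\pi w(\pi)\,a_x(\pi)\,a_{x'}(\pi)\,b(\pi).
$$

A path $\pi$ lists the Pauli strings before and after each average. The weight $w$ is the product of the factors $3^{-|P|}$, and $a_x$ is the product of the real Pauli coefficients produced by $V_d(x),\dots,V_2(x)$. If $P$ is the last string of the path, then

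$$
b(\pi)=\mathrm{Re}\,\langle0|V_1(x)^\dagger PV_1(x)\,V_1(x')^\dagger PV_1(x')|0\rangle\in[-1,1].
$$

The matrix element in $b(\pi)$ factorizes over blocks.

By unitarity, $wa_x^2$ is a probability distribution, and it can be sampled block by block. Under this distribution the estimator $b\,a_{x'}/a_x$ is unbiased. Its second moment is at most $\sum_\pi wa_{x'}^2=1$. Chebyshev's inequality completes the proof. ∎

## III. Proof of Theorem 1

We first simulate an arbitrary circuit $\mathcal C$ whose gates have bounded arity. The construction has an integer parameter $r\ge10$, and each simulated gate will fail independently with probability at most

$$
\eta=2^{9-r}.
$$

Error correction is added in Sec. III.E.

### A. The skeleton

**First layer.** Every line that meets a node starts as half of a singlet. The other half, its *partner*, is idle. There are three kinds of such lines, and each has an associated Hermitian unitary.

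- A *memory line* has the identity.
- A *supply line* has its own timer and the operator of Lemma 2. Here $O_1$ swaps the line with its partner, and $O_j=I$ for $j>1$.
- The *output line* $o$ also has a timer, with $O_1=I$. If $K=2$, then $O_2=2|\Psi\rangle\langle\Psi|-I$ on $o$ and its partner. If $K>2$, then $O_2$ swaps this pair with an extra idle singlet, $O_K=2|\Psi\rangle\langle\Psi|-I$ on the extra pair, and the other $O_j$ are the identity.

Put each such line, with its partner and any timer or extra pair, into its own first-layer block. Pad the block with at least one idle qubit in $|0\rangle$. Multiply the associated unitary by $Z$ on all padding qubits, and call the result $M_b$.

The operator $M_b$ is a traceless reflection that fixes the desired initial state $|\chi_b\rangle$ of the block. Hence some block unitary maps $|0^m\rangle$ to $|\chi_b\rangle$ and conjugates $Z^{\otimes m}$ to $M_b$. These unitaries form $V_1$, so that

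$$
V_1|0\rangle=|\chi\rangle:=\bigotimes_b|\chi_b\rangle,\qquad V_1MV_1^\dagger=\mathcal M:=\bigotimes_bM_b .
$$

The padding qubits return to $|0\rangle$ after every echo, and we ignore them.

**Registers of a node.** Each node has the following registers.

| Register | Lines | Values or role |
|---|---|---|
| coin | 4 memory lines, two of which form a leaf | $c\in\{0,\dots,15\}$ labels a maximally entangled basis between the leaf and the other two lines |
| flags $f_0,\dots,f_{15}$ | $r$ lines each; supply for $f_0$, memory otherwise | bit strings |
| marker | $r-4$ memory lines | an integer $g\ge0$ |
| witness | 5 supply lines | $u\in\{0,\dots,31\}$ |
| slots $D_0,\dots,D_{15}$ | equal bounded size; supply for $D_0$, memory otherwise | quantum registers |
| store $S$ | memory lines, twice the size of a slot | quantum register |

Each wire $v\to w$ has $\ell$ supply lines, called *links*. In $U$ they meet $w$ first and then $v$. At $v$ they are part of $D_0$. At $w$ they belong to an additional register, the *port*.

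The remaining lines of $D_0$ are *private*, meaning that they meet only this node. We include enough of them to supply the singlets and ancillas needed below. The line $o$ meets only the node that produces the output qubit.

**Action of a node.** Write $\bar f_0$ for the bitwise complement of $f_0$. We classify the values $(c,f,g)$ as follows.

- *Load $s$*, for $s\in\{1,\dots,15\}$: here $g\ge16$, and $s$ is the only index with $f_s=\bar f_0$.
- *Run*: here $g<16$ and $g\ne c$.
- *Wait*: all other values.

For each $c$, define an involution $\kappa_c$ on the pairs $(f,g)$. Given a pair of class load $s$, delete $f_s$ from the list of flags, append the $r$-bit word $(s,g)$, and set the marker to $c$. This map is injective because $f_s=\bar f_0$, and its images are not of load type. Let $\kappa_c$ exchange each load pair with its image and fix every other pair.

The classes select the following unitaries.

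- For wait, $A=I$.
- For load $s$, $A=A_s$. It swaps $(D_0,D_s)$ with the store. It then swaps each port line with a designated qubit of the store that came from a private line, using a different private line for each.
- For run, $A=W^\dagger$. The unitary $W$ decodes the incoming wires from the port by Lemma 3, applies the gate of $\mathcal C$, and encodes the outgoing wires. It swaps the qubits to be sent into the link positions of $D_0$. At the output node it also applies a CNOT from the output qubit to $o$.

The unitary $W$ takes its shared singlets, clean ancillas and fresh input qubits from the store. Section D shows that they are there.

With $\omega=e^{2\pi i/32}$, the node is the gate $G=\Sigma\Lambda$, where

$$
\Lambda=\sum_{c,f,g,u}\omega^{cu}\,|c,\kappa_c(f,g),u\rangle\langle c,f,g,u|\otimes A_{\mathrm{class}(c,f,g)} . \tag{S3}
$$

The unitary $\Sigma$, controlled on $c$, moves the contents of $f_j$ and $D_j$ to position $j+c$ modulo 16. A node acts on $17r+O(1)$ lines.

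**Last gates.** After all nodes, apply the list of Lemma 1 to the leaves of all coins and timers. Finally, route a line of the first leaf to position 1.

### B. Removing the rotations

Let $F$ be the product of the rotations that the lines undergo before their first node. Let $\mathcal G$ be the sequence of nodes, including the rotation $Q_e$ of each link between its two nodes. The other rotations either cancel in $U^\dagger Z_1U$ or are included in $\hat B$. Therefore

$$
V_1\tilde BV_1^\dagger=F^\dagger\mathcal BF,\qquad \mathcal B:=\mathcal G^\dagger\hat B\,\mathcal G .
$$

Since $\mathcal B$ acts trivially on idle lines, we may extend $F$ to them freely. Give each partner the same rotation as its line, and give both lines of the extra singlet the rotation of $o$. By Eq. (S1), $F|\chi\rangle=|\chi\rangle$. Also, $F$ commutes with every $O_j$, and hence with $\mathcal M$. Thus $\theta$ enters $C^{(K)}$ only through $\hat B$ and the $Q_e$.

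The timers meet no node, so Eq. (S2) gives the hypothesis of Lemma 2. After the first echo, $\mathcal M$ therefore acts as a fixed permutation $\mathcal X$. It swaps every supply line with its partner, and it swaps groups 0 and 1 of every timer. Consequently,

$$
FV_1|\phi\rangle=|\Xi\rangle:=\mathcal G^\dagger\hat B\mathcal G\;\mathcal X\;\mathcal G^\dagger\hat B\mathcal G\,|\chi\rangle . \tag{S4}
$$

We call the four factors $\mathcal G,\mathcal G^\dagger,\mathcal G,\mathcal G^\dagger$ passes 1 to 4, in order of application.

If $K>2$, the output pair is next moved to idle lines, and it stays there until the final measurement. In every case, Lemma 2 shows that this measurement is trivial on all other blocks. Hence

$$
C^{(K)}=\langle\Xi|\,\big(2|\Psi\rangle\langle\Psi|-I\big)_{o,\,\mathrm{partner}}\,|\Xi\rangle . \tag{S5}
$$

### C. The control registers behave classically

The *control* consists of the coins, flags, markers and witnesses, their partners, and all timers. The *payload* consists of everything else. The initial state is a product across this division.

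A *history* $h$ specifies, for each node, the initial values $(f,g)$ and three coin values: $c$ in pass 1, $c'$ in passes 2 and 3, and $c''$ in pass 4. Passes 2 and 3 share a coin value because neither the nodes nor $\mathcal X$ change it.

**Lemma 4.** *There is a decomposition*

$$
|\Xi\rangle=\sum_h|\xi_h\rangle\otimes\mathcal W_h|\chi_{\rm pay}\rangle , \tag{S6}
$$

*where $\mathcal W_h$ is the product of the payload unitaries selected by $h$. The vectors $\xi_h$ are mutually orthogonal and do not depend on the choice of the unitaries $W$. Under the distribution $\|\xi_h\|^2$, all initial flags and markers are independent and uniform, and $c'\ne c$ and $c''\ne c'$ at every node.*

*Proof.* Insert projectors onto the values in $h$ into Eq. (S4). The partners of the flags and markers then hold the complementary bit strings. Given the coin values, these registers and their partners evolve by permutations of basis states. So every class is determined, which gives Eq. (S6).

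Each $\xi_h$ is a tensor product of three factors:

1. A basis state of the flags, markers and their partners, with a coefficient whose modulus is independent of $h$.
2. A unit vector on the witnesses and their partners.
3. A vector on the coins, their partners and the timers, which depends only on the coin values.

This proves the claim about the distribution of flags and markers. By Eq. (S2), the third factor vanishes if $c'=c$ or $c''=c'$ at any node.

It remains to prove orthogonality. Different values of $c$ leave the coin's partners in orthogonal states. Different values of $c''$ leave the coin itself in orthogonal states.

If these values agree, consider the witness. Its value is $u$ in passes 1 and 2, and $31-u$ in passes 3 and 4. Together with its partner, it ends in

$$
\frac1{\sqrt{32}}\sum_{u=0}^{31}\pm\,\omega^{(c-c')u+(c'-c'')(31-u)}\,|31-u,\,u\rangle ,
$$

where the sign depends only on $u$. For two values of $c'$ with difference $\Delta\neq0$, the overlap is proportional to $\sum_u\omega^{2\Delta u}$. This sum vanishes because $0<|2\Delta|<32$.

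Finally, if all coin values agree, the same permutation acts on the flags and markers. Different initial values then give different final basis states. ∎

The reduced state of the payload is thus an exact mixture over histories, for every $\theta$.

### D. Good nodes execute the circuit

Call a node *good* if initially $g\ge16$ and no two of its flags are equal or complementary. By Lemma 4, nodes are bad independently, each with probability at most

$$
\frac{16}{2^{r-4}}+2\binom{16}{2}2^{-r}=496\cdot2^{-r}<\eta .
$$

**Lemma 5.** *Fix a history with $\xi_h\ne0$. Pass 4 executes $\mathcal C$, except that the gates at bad nodes are replaced by operations on their qubits and a common environment. If all nodes are good and the output line is omitted, the final payload state is $\mathcal C|0\rangle$ tensored with a state that does not depend on the gates of $\mathcal C$.*

*Proof.* We follow a good node through the four passes.

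*Passes 1 and 2.* The marker is at least 16, and no two flags are complementary. So the class is wait, and $\kappa$ acts trivially. The net effect is a shift by $s=c-c'\not\equiv0\pmod{16}$, which moves the original contents of $f_0$ and $D_0$ to position $s$. The port is untouched.

*Pass 3.* The permutation $\mathcal X$ has put the partners of those original contents on the supply lines. Thus $f_s=\bar f_0$. No other index has this property, because the initial flags were distinct. The node applies $A_s$ and sets its marker to $c'$.

*Pass 4.* The marker is not shifted, so $g=c'<16$ and $g\ne c''$. This value is fixed by $\kappa_{c''}$ and has class run. Hence $G^\dagger$ applies a shift followed by $W$. Shifts never touch the store.

We next identify the contents of the store after pass 3. For a private line, slots $s$ and $0$ held the two halves of one singlet. So $A_s$ placed an exact singlet in the store. These singlets provide the clean ancillas and fresh qubits.

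Now consider a link $e$ of a wire $v\to w$ whose two nodes are good. Its original content crossed the port of $w$ untouched, underwent $Q_e$, and was left in slot $s$ of $v$. In pass 3, its partner reached $w$. That node stored the partner and sent half of a private singlet in its place. This half also underwent $Q_e$, and $v$ then stored both qubits that it had received.

The stores of $v$ and $w$ therefore share two copies of

$$
(Q_e\otimes I)|\Psi\rangle=(I\otimes Q_e^\dagger)|\Psi\rangle .
$$

In pass 4, the qubit that $v$ places on the link reaches $w$ after undergoing $Q_e^\dagger$. This is the setting of Lemma 3, so the wire is transmitted exactly.

In passes 1 to 3, good nodes only permute qubits, and they never mix the contents of different links. The singlets just described are therefore unaffected by bad nodes. Since they are pure, they are in tensor product with everything else.

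Regard all remaining registers as an environment, including those of wires that touch a bad node. The encoder or decoder that a good node uses on such a wire acts only on that wire's logical qubit and registers. No other node touches these in between, so it can be absorbed into the faulty gate. This proves the first claim.

The second claim follows from the decoupling statement in Lemma 3. ∎

If the output node is good, the output pair remains a singlet until the final CNOT. Since $(X\otimes I)|\Psi\rangle$ is orthogonal to $|\Psi\rangle$, Eq. (S5) then measures $Z$ on the output qubit.

A union bound already gives $|C^{(K)}-z(\mathcal C)|\le2T\eta$ for a circuit with $T$ gates. This proves Eq. (5) with $m=O(\log(T/\epsilon))$, without error correction.

### E. Constant block size

We use the threshold theorem in the following form. Ref. [18] gives the construction without intermediate measurements, and Ref. [19] treats adversarially chosen faults.

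**Threshold theorem.** *There is a finite set of bounded-arity gates with algebraic entries such that, for every $\delta>0$, some $\eta_\delta>0$ has the following property. Any $\mathcal C$ as in Theorem 1 can be compiled in polynomial time into a unitary circuit $\mathcal C'$ over this set, with input $|0\cdots0\rangle$ and one output qubit.*

*Suppose that each gate of $\mathcal C'$ is faulty independently with probability at most $\eta_\delta$. The faulty gates may be replaced by arbitrary operations on their qubits and a common environment, chosen with knowledge of the fault set. Then the expectation of $Z$ on the output is within $\delta$ of $z(\mathcal C)$.*

For completeness, we explain the reduction to one output qubit. In Ref. [18], the answer appears in many copies at the bottom of an $N$-ary tree. Here $N\ge4t+1$ is the length of a code that corrects $t\ge1$ errors. With arbitrarily high probability the tree is *sparse*: a single copy is sparse if it is correct, and a subtree is sparse if at most $t$ of its children are not.

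Take majorities level by level, using gates that may also be faulty. Call a vertex *weak* if its majority gate is faulty or at least two of its children are weak. Since $t+1<N/2$, induction shows that a sparse vertex that is not weak gives the correct answer. For fault rate $\eta$, the probability of weakness at level $j$ satisfies

$$
q_0=0,\qquad q_{j+1}\le\eta+\binom N2q_j^2 .
$$

It therefore stays at most $2\eta$ when $\eta$ is small.

Now apply Secs. A–D to $\mathcal C'$ with $\delta=\epsilon/2$. Choose the constant $r$ so that $\eta\le\min(\eta_\delta,\epsilon/4)$. Lemmas 4 and 5 give exactly the fault model of the threshold theorem. Allowing for a bad output node, we obtain

$$
|C^{(K)}-z(\mathcal C)|\le\delta+2\eta\le\epsilon .
$$

No step restricted the rotations. The blocks have size $O(r+K)$ and come from a finite set, and the skeleton is computed in polynomial time. ∎

## IV. Proof of Theorem 2

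Let $\mathcal C(x)$ be the circuit that prepares $|\psi(x)\rangle$.

### A. Case (1): the axial model

All lines start in $|0\rangle$. One line, the *clock*, meets every node. Each wire $v\to w$ has a line $\mu$ that meets only $w$, a line $\nu$ that meets only $v$, and three lines $e,e_1,e_2$ that meet both. A fresh qubit of $\mathcal C(x)$ is a private line of the first node that uses it. A node thus acts on at most 17 lines.

The node is $|0\rangle\langle0|\otimes A+|1\rangle\langle1|\otimes W(x)^\dagger$, controlled on the clock. The unitary $A$ prepares $(|00\rangle+|11\rangle)/\sqrt2$ on $(\mu,e)$ for each incoming wire. The unitary $W(x)$ performs three steps.

1. For each incoming wire, it applies a CNOT from $\mu$ to $e$. It then applies the teleportation corrections to $\mu$, controlled on $e_1,e_2$.
2. It applies the gate of $\mathcal C(x)$.
3. For each outgoing wire, it applies a CNOT from $e$ to $\nu$. It then rotates the data qubit and $\nu$ from the Bell basis to the computational basis, and swaps the two outcome bits into $e_1,e_2$.

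After all nodes, apply a Hadamard gate to the clock, and copy the clock by CNOTs onto further fresh lines. End with layers whose blocks are the identity.

Call a parameter *informative* if it lies on the clock after the Hadamard gate, or on a copy after its CNOT. Evolved back to the Hadamard gate, its generator acts on the state as $Z$ on the clock. It therefore flips the clock from 0 to 1 between the forward and backward passes. The forward pass applies the unitaries $A$, and the backward pass applies the unitaries $W(x)$ in the order of $\mathcal C(x)$.

On each wire, the rotation of $e$ commutes with the CNOT from $e$ to $\nu$, so it cancels on return. The CNOT from $\mu$ to $e$ commutes with the sender's Bell-basis rotation. It clears $e$ and leaves an exact Bell pair on $(\mu,\nu)$. The rotations of $e_1,e_2$ commute with the controlled corrections. Teleportation is therefore exact, and the outcome lines decouple from the data.

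All other rotations cancel, contribute a phase, or act after the last operation on their line. None depends on $x$. Hence

$$
\tilde B_{x,i}|0\rangle=J_\theta|\psi(x)\rangle
$$

for an isometry $J_\theta$ independent of $x$, and so $k_i=k_\psi$.

For every other parameter, the clock is 0 at every node in both passes. The feature state is then independent of $x$, and $k_i=1$. This proves the formula, with $\gamma$ equal to the fraction of informative parameters.

Add copies until they form a fraction at least $1-\epsilon/2$ of the lines. Then add final layers until they form a fraction at least $1-\epsilon/2$ of the layers. This gives $\gamma\ge1-\epsilon$ at polynomial cost. ∎

### B. Case (2): the general model

Apply the construction of Sec. III directly to $\mathcal C(x)$, with $K=2$ and no output line. Choose $r=O(\log(T/\epsilon))$ so that $\eta\le\epsilon/(8T^2)$.

The data enter only through the unitaries $W$. In particular, $V_1$, $F$ and the vectors $\xi_h$ are independent of $x$. Eq. (S4) and Lemma 4 give

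$$
\langle\phi_x|\phi_{x'}\rangle=\sum_h\|\xi_h\|^2\,\langle\chi_{\rm pay}|\mathcal W_h(x)^\dagger\mathcal W_h(x')|\chi_{\rm pay}\rangle .
$$

If all nodes are good, the last matrix element equals $\langle\psi(x)|\psi(x')\rangle$ by Lemma 5. The other histories have total probability at most $T\eta$. Hence $|k^{(2)}-k_\psi|\le2T\eta\le\epsilon$.

For the remaining claims, let $\Pi$ project a node's marker onto $g<16$. Both $G(x)-G(x')$ and its adjoint vanish on the range of $I-\Pi$.

After the first layer, the non-idle lines are jointly maximally mixed. They remain so at every node of $U$ and of $U_{1:i}^\dagger B_iU_{1:i}$, because no intervening gate couples them to an idle line. Thus $\Pi$ always has expectation $2^{8-r}\le\eta$. This remains true if different nodes use different data.

Replacing $x$ by $x'$ in one occurrence of a node therefore changes the state by at most $2\sqrt\eta$ in norm. Summing over occurrences gives

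$$
\big\|(U(x)-U(x'))|0\rangle\big\|\le2T\sqrt\eta,\qquad \big\|(\tilde B_{x,i}-\tilde B_{x',i})|0\rangle\big\|\le4T\sqrt\eta .
$$

It follows that $k_Q\ge1-4T^2\eta\ge1-\epsilon$ and $k_i\ge1-8T^2\eta\ge1-\epsilon$. ∎
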